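# Optimal-Rate Convergence of an Adaptive Damped Internal Model to Its Stable Ideal Loop from Sensory Error Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. model refuge tracking in weakly electric fish by a feedback loop containing an adaptively tuned damped oscillator. For one noiseless sinusoid with measured position and velocity, and a Padé approximation of the delay, they prove exponential convergence to the ideally tuned loop when that loop is stable. Here we keep the delay exact and allow sums of sinusoids with noise. Our identifier reads only the sensory error, and is given no plant model, delay or frequency band. We assume that the ideal loop is exponentially stable and that the plant has no undamped oscillatory mode. If the number of sinusoids is unknown, we also assume that surplus oscillators stay away from self-sustained oscillation.

Without noise, the adaptive loop converges to the ideal loop from every initial condition, at every exponential rate below the ideal loop's own decay rate. Under centered stationary Gaussian noise with continuous paths and integrable covariance, the discrepancy is $O(t^{-3/2})$ in probability. With finitely many oscillators and a small positive detection threshold, it is $O(\epsilon/t)$ under any noise bounded by a sufficiently small $\epsilon$. No causal controller improves any of these three rates in general. The results are asymptotic, and the initial transient may be very large.

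## I. Introduction

The glass knifefish *Eigenmannia virescens* follows a moving refuge more accurately when the motion is a single sinusoid than when the same sinusoid is part of a complicated signal [2]. This suggests that the fish learns a model of the stimulus, in the sense of the internal model principle (IMP) [3].

Yang, Oliveira, Whitcomb, Pait, Sznaier and Cowan [1] formalize this idea. An identifier estimates the stimulus frequency and passes it to a damped oscillator in the tracking loop. Their main result [1, Proposition 2] states that if the ideally tuned loop is stable, the adaptive loop converges to it exponentially. The rate is limited by the unquantified rate of the identifier. The stimulus is one noiseless sinusoid, its position and velocity are measured outside the loop, and the delay is replaced by a rational approximation. Sums of sines and noise are left open.

The closest later result known to us is that of Li and Weiss [4]. For an unknown number of sinusoids in Gaussian noise, they obtain frequency error $o(1/t)$ and mean-square convergence to the known-frequency regulator. Their plant is known and has no delay, and the frequencies lie in a known band. They also treat multivariable plants, white noise and moment bounds during adaptation, which we do not.

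Exponential regulation from error feedback is available for known plants with an exosystem of uncertain order [5] or a known delay [6]. Bin, Marconi and Teel [7] identify frequencies inside the loop, using the fact that a stable but wrongly tuned loop still responds at the true frequencies. We use this fact too. Liu, Wang and Yi [8] extend their approach to unknown plants of known order, given offline data, persistent excitation and sufficiently slow updates. Frequency adaptation inside the loop has also been studied by local averaging [9] and, for one sinusoid and an uncertain stable plant, by switching [10].

In this paper we determine how fast the adaptive loop can approach the ideal one, under the assumptions summarized in the abstract. First, we show that an identifier with no plant model finds the frequencies from the sensory error (Proposition 1). Second, we bound the discrepancy between the two loops with and without noise (Proposition 2, the main result). For the loop and stimulus of [1], the only hypothesis needed is the stability hypothesis made there, and the identifier no longer limits the rate. Third, we prove matching lower bounds, which hold even for controllers that know the plant and measure the stimulus (Proposition 3). To our knowledge, these sharp closed-loop rates are new.

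Several ingredients are classical. Searching a dense list of controllers goes back to Mårtensson [11]. The $t^{-3/2}$ accuracy of least squares frequency estimation in open loop was established by Walker and Hannan [12], [13]. Removing damped modes by a difference filter is Prony's idea, and the lower bounds in noise use the two-point method [14].

## II. Model

### A. Motivation

A fish senses the refuge relative to its own body, so the natural input to an identifier is the sensory error. An undamped internal model would remove the stimulus from this signal. A damped one leaves a small residue at each stimulus frequency, and this residue can be used for identification.

Placing the identifier inside the loop creates three difficulties. A wrong tuning may destabilize the loop. The identifier may mistake an oscillation of the loop for part of the stimulus. Finally, every retuning excites a transient that corrupts the next estimate. We address these by a search, an acceptance test and a filtered fit, respectively.

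### B. Formulation

The refuge position is
$$r(t)=\sum_{j=1}^m a_j\sin(\omega_jt+\phi_j)+w(t),\tag{1}$$
with $m\ge1$, $a_j>0$ and $0<\omega_1<\dots<\omega_m$. The noise $w$ is measurable, locally bounded and $O(\log t)$.

The controller has $N$ oscillators available, where $m\le N\le\infty$. A *tuning* is a finite list $q=(q_1,\dots,q_p)$ with $0<q_1<\dots<q_p$ and $1\le p\le N$. We compare tunings of equal length in the maximum norm, and also regard them as sets. Under tuning $q$ the loop is
$$\begin{aligned}
&\dot\xi=A_0\xi+B_0e+B_1u,\qquad u=\textstyle\sum_{l=1}^p z_l,\\
&\ddot z_l+2\zeta(q_l)q_l\dot z_l+q_l^2z_l=k(q_l)e,\\
&y(t)=F_0\xi(t-\tau)+F_1u(t-\tau),\qquad e=r-y.
\end{aligned}\tag{2}$$
Here $y$ is the scalar fish position, $e$ is the sensory error, and $\tau\ge0$. The state $\xi$ has any finite dimension, and initial histories are bounded and measurable.

Throughout, $A_0$ has no nonzero imaginary eigenvalue, although it may be unstable. The functions $k$ and $\zeta$ are locally Lipschitz, $k(\nu)/(1+\nu^2)$ is bounded, and $\zeta$ lies between two positive constants.

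Stacking the states gives
$$\dot x=A(q)x+B(q)e,\qquad y(t)=Fx(t-\tau).\tag{3}$$
The transfer function from $e$ to $y$ is
$$L_q(s)=\Big(G(s)+H(s)\sum_{l=1}^p\frac{k(q_l)}{s^2+2\zeta(q_l)q_ls+q_l^2}\Big)e^{-\tau s},\tag{4}$$
where $G=F_0(s-A_0)^{-1}B_0$ and $H=F_0(s-A_0)^{-1}B_1+F_1$. The loop of [1] has $G=(k_1s+k_2)/(s^2+k_3s)$, $H=1$ and $k=k_4$. Its Padé version is also of the form (2), with $\tau=0$ and two more states in $\xi$. Unlike [1], we feed back the raw error rather than a smoothed one.

Put $\Delta_q(s)=s-A(q)+B(q)Fe^{-\tau s}$. We call $q$ *stable* if all zeros of $\det\Delta_q$ have negative real part. The *ideal loop* has the constant tuning $\omega=(\omega_1,\dots,\omega_m)$. It is driven by the same $r$, noise included, from an arbitrary initial condition. Its signals are $x_c,y_c,e_c$. We make two hypotheses.

**(H1)** The tuning $\omega$ is stable. We write $-\lambda<0$ for the largest real part of a zero of $\det\Delta_\omega$.

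**(H2)** There is $\gamma>0$ such that every tuning $q\supsetneq\omega$ has an entry $\nu\notin\omega$ with $|1+L_q(i\nu)|\ge\gamma$.

Hypothesis (H2) is vacuous when $N=m$, as in [1]. Section V verifies it for a family of loops with $N=\infty$.

For a signal $h$ on an interval $I$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(I,dt/|I|)$. Taking the supremum over subintervals $J\subset I$, define
$$[h]_{I,\nu}=\frac1{|I|}\sup_{J}\Big|\int_Jh(t)e^{-i\nu t}dt\Big|,\qquad [h]_I=\sup_{\nu\in\mathbb R}[h]_{I,\nu}.\tag{5}$$
The noise is measured by the nondecreasing functions
$$K(t)=t\,[w]_{[0,t]},\qquad M(t)=t\max_j\,[w]_{[0,t],\omega_j}\le K(t).$$
A *$q$-sum* on $I$ is a function $f(t)=\sum_l\operatorname{Re}(\alpha_le^{iq_l(t-t_I)})$, where $\alpha_l\in\mathbb C$ and $t_I$ is the midpoint of $I$.

**The identifier.** Let $\mathcal Q_{n,p}$ be the compact set of tunings with $p$ entries in $[1/n,n]$ that are at least $1/n$ apart. Fix a list $q^{(n)}\in\mathcal Q_{n,p_n}$, with $p_n\le\min(n,N)$, in which every tuning with rational entries occurs infinitely often. Fix a threshold $\sigma\ge0$ and put $\sigma_T=\sigma+1/\log T$.

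The tuning $\hat\omega(t)$ applied in (2) is generated in epochs. Epoch $n$ begins at time $t_n$, with $t_1=0$.

1. *Hold.* Discard any earlier oscillators and start $p=p_n$ oscillators from rest. (In the first epoch their state may be arbitrary.) Keep $\hat\omega=q^{(n)}$ until the first inspection time, $T=\max(16,t_n^2)$.

2. *Coarse fit.* At an inspection time $T$, let $I=[T/4,T]$. Minimize $\|e-f\|$ over $q$-sums $f$ with $q\in\mathcal Q_{n,p}$, and call the minimizing tuning $\bar q_T$. Accept the fit if
$$\sup_I|e|\le T^{1/8},\quad [e-f]_I\le\sigma_T,\quad \min_l|\alpha_l|\ge6\sigma_T,\quad |\bar q_T-\bar q_{T/4}|\le T^{-1/2}.\tag{6}$$
The last test is omitted at the first inspection of an epoch. After a rejection, set $t_{n+1}=T$. After an acceptance, apply the fine fit on $[T,4T)$ and inspect again at $4T$.

3. *Fine fit.* At each time $b^2\in[T,4T)$ with $b$ an integer, put $d=\lfloor b^{1/4}\rfloor$ and $(\mathsf Rh)(t)=h(t-d)$. Consider the filters $P=\prod_{l=1}^d(1-\rho_l\mathsf R)$ with real coefficients and $|\rho_l|\le1/2$. Minimize
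$$\sup_{[b^2-2\sqrt b,\ b^2]}|Pe-f|$$
over these filters and over $q$-sums $f$ with $|q-\bar q_T|\le T^{-2}$. Apply the minimizing tuning $\hat\omega_b$ on $[b^2,(b+1)^2)$.

Each filter $P$ looks back at most $\sqrt b$. It multiplies supremum norms by at most $2^d$, and the amplitude of any sinusoid by at least $2^{-d}$.

Inspection times are powers of $4$, and $t_n\ge2^{2^n}$ for $n\ge2$. Minimizers exist by compactness and the linear independence of distinct sinusoids, and we choose them measurably. The tuning changes only at integer times, so solutions exist for all time. The identifier reads only $e$, and it depends on the loop only through the number $N$.

**Problem 1.** Does the identifier settle on $m$ oscillators, and how fast does $\hat\omega(t)$ approach $\omega$?

**Problem 2.** How fast does $e(t)-e_c(t)$ tend to zero, and can another controller do better?

## III. Adaptive Identification

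Assume (H1) and (H2). Unless stated otherwise, the constants $C,c>0$ depend only on the loop and on the $a_j,\omega_j$. Constants in $O(\cdot)$, and the meaning of "large", may also depend on $w$, $\sigma$, the phases and the initial conditions. We write
$$\mu=\lambda/3,\qquad |h|_t=\sup_{[t-\tau,t]}|h|,\qquad \bar w(t)=1+\int_0^te^{-\mu(t-v)}|w(v)|\,dv.$$

**Proposition 1.** *There are $\varepsilon_0,\sigma_0,C>0$, depending only on the loop and the $a_j,\omega_j$, with the following property. Suppose that*
$$0\le\sigma\le\sigma_0,\qquad \sigma=0\ \text{ if }N=\infty,\qquad K(T)\le\varepsilon_0\sigma_TT\ \text{ for all large }T.\tag{7}$$
*Then, for every initial condition, there is a last epoch, it has $m$ oscillators, and*
$$|\hat\omega(t)-\omega|\le C\,\frac{1+M(t)}{t^2}\quad\text{for all large }t.$$
*If $w=0$, then also $|\bar q_T-\omega|\le T^{-2}$ at all large inspection times.*

The choice $\sigma=0$ needs no prior knowledge. It satisfies (7) whenever $K(T)=o(T/\log T)$.

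The proof uses three lemmas. Let $\Phi_q$ be the inverse Laplace transform of $\Delta_q^{-1}$, extended by zero to negative times.

**Lemma 1.** *Suppose that $\det\Delta_{q^0}$ has no zero on $\operatorname{Re}s=-\Lambda$. For $q$ near $q^0$, the number of zeros of $\det\Delta_q$ in $\operatorname{Re}s>-\Lambda$, counted with multiplicity, is finite and constant. Uniformly in such $q$ and in $t>0$,*
$$\Phi_q(t)=\sum_{\operatorname{Re}s>-\Lambda}\operatorname{Res}\big(e^{st}\Delta_q(s)^{-1}\big)+O(e^{-\Lambda t}).\tag{8}$$

*Proof.* For large $|s|$ in $\operatorname{Re}s\ge-\Lambda$, a Neumann series gives $\Delta_q(s)^{-1}=(s+\Lambda+1)^{-1}+O(|s|^{-2})$, uniformly in $q$ near $q^0$. The zeros therefore lie in a fixed bounded set, and Rouché's theorem gives the first claim.

Move the inversion contour to $\operatorname{Re}s=-\Lambda$. The term $(s+\Lambda+1)^{-1}$ contributes $e^{-(\Lambda+1)t}$. The remainder is absolutely integrable on this line, uniformly in $q$. ∎

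If $\dot h=A(q)h-B(q)Fh(t-\tau)+g$ for $t\ge t_0$, the variation of constants formula [15] reads
$$h(t)=\Phi_q(t-t_0)h(t_0)-\int_{t_0}^{t_0+\tau}\Phi_q(t-v)B(q)Fh(v-\tau)\,dv+\int_{t_0}^t\Phi_q(t-v)g(v)\,dv.\tag{9}$$
Thus stable tunings form an open set. While a stable tuning $q$ is held, the state approaches exponentially the forced response
$$x_q(t)=\int_{-\infty}^t\Phi_q(t-v)B(q)r(v)\,dv,$$
where we set $w=0$ at negative times.

The sensory error of this response is $f_q+g_q$. Here $f_q$ is an $\omega$-sum with amplitudes $a_j/|1+L_q(i\omega_j)|$. These are nonzero because $i\omega_j$ is not an eigenvalue of $A(q)$. The remainder is $g_q=w-\kappa_q*w$, with the integrable kernel $\kappa_q(t)=F\Phi_q(t-\tau)B(q)$. For each fixed stable $q$, Fubini's theorem gives, on $I=[T/4,T]$,
$$[g_q]_I\le C\,K(T)/T,\qquad \max_j\,[g_q]_{I,\omega_j}\le C\,M(T)/T.\tag{10}$$

**Lemma 2.** *Let $\tilde x=x-x_c$. Suppose that $t_0$ is large, that $m$ oscillators run without reset on $[t_0-\tau,t]$, and that $\delta=\sup_{[t_0,t)}|\hat\omega-\omega|\le c$. Then*
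$$|\tilde x|_t\le Ce^{-\mu(t-t_0)}|\tilde x|_{t_0}+C\delta\,\bar w(t).\tag{11}$$

*Proof.* The difference $\tilde x$ satisfies (9) with $q=\omega$ and
$$g=(A(\hat\omega)-A(\omega))x+(B(\hat\omega)-B(\omega))e.$$
Since $|\Phi_\omega(t)|\le Ce^{-2\mu t}$,
$$|\tilde x|_t\le Ce^{-2\mu(t-t_0)}|\tilde x|_{t_0}+C\delta\int_{t_0}^te^{-2\mu(t-v)}\big(|\tilde x|_v+|x_c(v)|+|e_c(v)|\big)dv.$$
If $C\delta\le\mu$, Gronwall's inequality removes $|\tilde x|_v$ at the cost of replacing $2\mu$ by $\mu$. For large $v$, (9) also gives
$$|x_c(v)|+|e_c(v)|\le C\Big(1+|w(v)|+\int_0^ve^{-2\mu(v-v')}|w(v')|\,dv'\Big).$$
Integrating against $e^{-\mu(t-v)}$ proves (11). ∎

**Lemma 3.** *Let $W=|I|$. Let $f_0$ be an $\omega$-sum with coefficients $\beta_j$, and let $f$ be a $q$-sum with $m$ coefficients $\alpha_j$. Put*
$$D=\sum_j\big(|\alpha_j-\beta_j|+W|\beta_j|\,|q_j-\omega_j|\big).$$

*(a) If $W|q-\omega|\le R$ and $W\ge W_0$, then for every bounded real signal $g$,*
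$$cD\le\|f-f_0\|\le\sup_I|f-f_0|\le D,\qquad |\langle g,f-f_0\rangle|\le CD\max_j\,[g]_{I,\omega_j}.\tag{12}$$
*Here $W_0,c,C$ depend only on $R$ and $\omega$.*

*(b) Suppose that all $\beta_j\ne0$. There are $\eta_0,C>0$, depending only on $\omega$ and the $|\beta_j|$, such that the following holds. If $\omega\in\mathcal Q_{n,m}$, $W\ge Cn$ and $[g]_I\le\eta_0$, then every least squares fit $f$ to $f_0+g$ over $\mathcal Q_{n,m}$ has $D\le C\max_j[g]_{I,\omega_j}$.*

*Proof.* (a) Put $v=(t-t_I)/W$, $\theta_j=W(q_j-\omega_j)$ and $\psi_j(v)=\alpha_je^{i\theta_jv}-\beta_j$. Then
$$f-f_0=\sum_j\operatorname{Re}\big(\psi_j(v)e^{i\omega_jWv}\big),\qquad |v|\le1/2.$$
Let $D_j$ be the $j$th term of $D$. We have $|\psi_j|\le D_j$ and $|\psi_j'|\le(1+R)D_j$. Moreover,
$$\psi_j(v)=(\alpha_j-\beta_j)+i\theta_j\alpha_j\int_0^ve^{i\theta_jv'}dv'.$$
The functions $1$ and $\int_0^ve^{i\theta v'}dv'$ are linearly independent, uniformly for $|\theta|\le R$ by compactness. Hence
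$$\|\psi_j\|_{L^2}\ge c(|\alpha_j-\beta_j|+|\theta_j\alpha_j|)\ge c'D_j.$$
Integrating the oscillatory terms by parts gives
$$\|f-f_0\|^2\ge\tfrac12\sum_j\|\psi_j\|_{L^2}^2-CD^2/W.$$
This proves the first chain in (12). For the last inequality, integrate by parts against a primitive of $g(t)e^{i\omega_jt}$.

(b) Put $S=\sum_l|\alpha_l|$. Distinct exponentials $e^{\pm iq_lt}$ have inner products of modulus at most $2n/W$, so $\|f\|\ge cS$. Minimality of $f$ gives
$$\|f-f_0\|^2\le2\langle g,f-f_0\rangle\le2\eta_0\Big(S+\sum_j|\beta_j|\Big).$$
For $\eta_0\le1$ it follows that $S\le C$ and $\|f-f_0\|\le C\sqrt{\eta_0}$. For small $\eta_0$ and large $W$ we then have $|\langle f,e^{i\omega_jt}\rangle|\ge|\beta_j|/4$.

On the other hand,
$$W\min_l|q_l-\omega_j|\cdot|\langle f,e^{i\omega_jt}\rangle|\le2S.$$
Each $\omega_j$ is therefore within $R/W$ of some $q_l$, for a fixed $R$. Both lists are increasing and have $m$ entries, so $W|q-\omega|\le R$ for large $W$. Part (a) and minimality now give $c^2D^2\le2CD\max_j[g]_{I,\omega_j}$. ∎

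*Proof of Proposition 1.* Fix a stable rational tuning $q^*$ with $m$ entries. One exists by (H1) and openness.

We first record a criterion for acceptance. Consider a large inspection time $T$ in an epoch with $p=m$ and $\omega\in\mathcal Q_{n,m}$. Suppose that on $I=[T/4,T]$,
$$e=f_q+g_q+h,\qquad q\in\{q^*,\omega\},\qquad \bar h:=\frac1{|I|}\int_I|h|\le T^{-1/4}.$$
By (7) and (10), $[g_q+h]_I\le C\varepsilon_0\sigma_T+T^{-1/4}$. Also $|I|\ge Cn$, because $T\ge2^{2^n}$. For small $\varepsilon_0$ and $\sigma_0$, Lemma 3 therefore gives
$$[e-f]_I\le[g_q+h]_I+D\le\sigma_T,\qquad |\alpha_j|\ge|\beta_j|-D\ge6\sigma_T.$$
So the second and third tests in (6) are passed. The lemma also gives
$$|\bar q_T-\omega|\le C\big(M(T)/T^2+\bar h/T\big)\le C'/T.\tag{13}$$

*Step 1: there is a last epoch.* Suppose not, and take a large $n$ with $q^{(n)}=q^*$. Before $t_n$, at most $n$ oscillators were active, with frequencies at most $n+1$. The coefficients of the closed loop thus had norm at most $Cn^3$. Resets do not increase $|x|$, so
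$$\sup_{[0,t_n]}|x|\le\exp(O(n^3t_n)).$$

At the first inspection $T=t_n^2$ we have $n^3t_n=o(T)$. By (9), $x-x_{q^*}$ is $O(e^{-cT})$ on $[T/4-\tau,T]$. In particular, $x$ and $e$ are $O(\log T)$ on $I$. By the criterion, the fit is accepted, and
$$|\bar q_T-\omega|\le T^{-3/4},\qquad |\tilde x|_T\le\log^2T.\tag{14}$$

Now suppose that (14) holds at an accepted inspection $T$ of this epoch. On $[T,4T]$, Lemma 2 gives
$$|\tilde x|_t\le Ce^{-\mu(t-T)}\log^2T+O(T^{-3/4}\log T).$$
We have $|e-e_c|\le C|\tilde x|_t$ and $e_c=f_\omega+g_\omega+O(e^{-\mu t})$. Hence $e=O(\log^2T)$, so the first test is passed at $4T$, and the criterion applies with $q=\omega$. This proves (14) at $4T$. The last test is passed because $2T^{-3/4}\le(4T)^{-1/2}$. By induction the epoch never ends, a contradiction.

*Step 2: the last epoch finds $\omega$.* All fits in the last epoch are accepted. By (6), $\bar q_T$ converges to some $q^\infty\in\mathcal Q_{n,p}$, and
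$$\hat\omega(t)-q^\infty=O(t^{-1/2}),\qquad e(t)=O(t^{1/8}).$$
We do not yet know that $q^\infty$ is stable. However, each oscillator by itself is driven by $e$, and its system matrix tends to a Hurwitz limit. The oscillator states are therefore $O(t^{1/8})$. Since $A(\hat\omega)-A(q^\infty)$ acts only on these states,
$$\dot x=A(q^\infty)x+B(q^\infty)e+g,\qquad g=O(t^{-3/8}).$$
Put $\chi(s)=\det(s-A(q^\infty))$ and $V(s)=F\operatorname{adj}(s-A(q^\infty))$. For large times, in the sense of distributions,
$$\chi(\partial_t)(r-e)=V(\partial_t)\big(B(q^\infty)e+g\big)(\cdot-\tau).\tag{15}$$

Choose a unimodal $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le2$ and $\int\varphi=1$. Let $\varphi_I$ be its rescaling to $I=[T/4,T]$ with integral one, and put $\widehat h(\nu)=\int h\varphi_Ie^{-i\nu t}dt$. The superlevel sets of $\varphi_I$ are intervals, so $|\widehat h(\nu)|\le2[h]_I$.

Test (15) against $\varphi_Ie^{-i\nu t}$. The derivatives of $\varphi_I$, and the difference $\varphi_I(\cdot+\tau)-\varphi_I$, have $L^1$ norm $O(1/T)$. Dividing by $\chi(i\nu)\neq0$ gives
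$$\big(1+L_{q^\infty}(i\nu)\big)\widehat e(\nu)=\widehat r(\nu)+O(T^{-3/8}),\tag{16}$$
uniformly on compact subsets of $(0,\infty)$.

By (6) and (7), $|\widehat e-\widehat f|\le2\sigma_T$ and $|\widehat w|\le3\varepsilon_0\sigma_T$. Also $\|f\|\le2\|e\|$, so $\sum_l|\alpha_l|=O(T^{1/8})$, as in Lemma 3(b). Terms of $f$ whose frequencies stay away from $\nu$ therefore contribute $O(T^{-7/8})$ to $\widehat f(\nu)$.

Suppose that some $\omega_j\notin q^\infty$. Then $\widehat f(\omega_j)\to0$. Taking $\nu=\omega_j$ in (16) and letting $T\to\infty$ yields
$$a_j/2\le\big(2|1+L_{q^\infty}(i\omega_j)|+3\varepsilon_0\big)\sigma.$$
This is impossible if $\sigma=0$. If $N<\infty$, then $L_q(i\omega_j)$ is bounded over all tunings, because
$$|\nu^2-\omega_j^2+2i\zeta(\nu)\nu\omega_j|\ge\min(1,\inf\zeta)\,(\nu^2+\omega_j^2).$$
The inequality is then impossible for small $\sigma_0$. Hence $q^\infty\supseteq\omega$.

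Suppose that $q^\infty\ne\omega$. Let $q_l^\infty$ be the entry supplied by (H2), and let $\nu$ be the $l$th entry of $\bar q_T$. The amplitude test gives $|\widehat f(\nu)|\ge3\sigma_T-o(\sigma_T)$, so $|\widehat e(\nu)|\ge\sigma_T-o(\sigma_T)$. Since $\nu$ stays away from $\omega$, we also have $|\widehat r(\nu)|\le3\varepsilon_0\sigma_T+o(\sigma_T)$. Then (16) gives $\gamma\le3\varepsilon_0$. Choosing $\varepsilon_0<\gamma/3$ forces $q^\infty=\omega$.

*Step 3: the rate.* Lemma 2 with a fixed $t_0$ gives $\tilde x=O(\log t)$. With $t_0=t/2$ it then gives, for large $t$,
$$|\tilde x|_t\le e^{-\mu t/3}+C\bar w(t)\sup_{[t/2,t)}|\hat\omega-\omega|.\tag{17}$$
Put $\delta_T=|\bar q_T-\omega|$, which is $O(T^{-1/2})$. By (17), the criterion applies with $q=\omega$, and (13) becomes
$$\delta_T\le CM(T)/T^2+O(T^{-1}\log T)\,\big(\delta_{T/4}+\delta_{T/16}+T^{-2}\big).$$
Since $M$ is nondecreasing, any bound $\delta_T=O(M(T)/T^2+T^{-\theta})$ improves to
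$$\delta_T\le2CM(T)/T^2+O(T^{-\min(\theta,2)-3/4}).$$
Starting from $\theta=1/2$, three applications give $\delta_T\le2CM(T)/T^2+O(T^{-11/4})$. Both assertions follow, since $|\hat\omega-\bar q_T|\le T^{-2}$ on $[T,4T)$. ∎

This settles Problem 1.

## IV. Online Internal Model Principle

We now compare the two loops. In noise, the coarse fit determines the rate. Without noise, the fine fit takes over. Its filter removes the slow modes excited by the previous retuning, even though the identifier is never told what those modes are.

**Proposition 2 (main result).** *Consider the loop (2) with the identifier of Section II. Assume (H1), (H2) and (7). For all initial conditions of the adaptive and ideal loops, the following hold.*

*(a) For all large $t$,*
$$|x(t)-x_c(t)|+|e(t)-e_c(t)|\le C\,\bar w(t)\,\frac{1+M(t)}{t^2},$$
*where $C$ depends only on the loop and the $a_j,\omega_j$.*

*(b) If $w=0$, then for every $\lambda'<\lambda$, as $t\to\infty$,*
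$$|\hat\omega(t)-\omega|+|x(t)-x_c(t)|+|e(t)-e_c(t)|=O(e^{-\lambda't}).$$

*Proof.* Part (a) follows by inserting Proposition 1 into (17).

For (b), fix $0<\lambda'<\lambda$. Choose $\Lambda>2\lambda$ such that $\det\Delta_\omega$ has no zero on $\operatorname{Re}s=-\Lambda$. Constants may now depend on $\lambda'$ and $\Lambda$. For large integers $b$, put
$$\varepsilon_b=|\hat\omega_b-\omega|,\qquad E_b=|x-x_{\hat\omega_b}|_{b^2}.$$
By Proposition 1, $\varepsilon_b=O(b^{-4})$, and $\omega$ is admissible in every late fine fit.

On $[b^2,(b+1)^2)$ the tuning is constant, equal to $q=\hat\omega_b$. Lemma 1 and (9) give
$$|x-x_q|_t\le Ce^{-\lambda'(t-b^2)}E_b.\tag{18}$$
The response $x_q$ is a sum of sinusoids with coefficients $a_j\Delta_q(i\omega_j)^{-1}B(q)$. It is therefore Lipschitz in $q$ near $\omega$, uniformly in time. Hence
$$E_{b+1}\le Ce^{-2\lambda'b}E_b+C(\varepsilon_b+\varepsilon_{b+1}).\tag{19}$$

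We next bound $\varepsilon_{b+1}$. By (8) and (9), for $b^2+2\tau<t\le(b+1)^2$,
$$e(t)=f_q(t)+h(t)+O\big(e^{-\Lambda(t-b^2)}E_b\big).$$
Here $h$ is an exponential polynomial annihilated by $\prod_l(\partial_t-s_l)$, where the $s_l$ are the zeros of $\det\Delta_q$ in $\operatorname{Re}s>-\Lambda$, listed with multiplicity. By Lemma 1, their number does not depend on $b$, and $\operatorname{Re}s_l<-\lambda'$.

Let $J$, $d$ and $\mathsf R$ be the window, degree and shift of the fine fit at time $(b+1)^2$. The filter
$$P_*=\prod_l(1-e^{s_ld}\mathsf R)$$
has real coefficients and annihilates $h$. For large $b$ it has at most $d$ factors and $|e^{s_ld}|\le1/2$, so it is admissible. The data used by the fit satisfy $t-b^2\ge2b-3\sqrt{b+1}$. Therefore
$$\sup_J|P_*e-P_*f_q|\le\eta:=C2^de^{-\Lambda(2b-3\sqrt{b+1})}E_b.$$
Since $P_*f_q$ is an $\omega$-sum, the minimizing pair $(P,f)$ also satisfies $\sup_J|Pe-f|\le\eta$.

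Apply $P$ to the first of these residuals and $P_*$ to the second. The filters commute, so $e$ cancels in the difference. On the right half of $J$ we obtain
$$|PP_*f_q-P_*f|\le2^{d+1}\eta.$$
The function $PP_*f_q$ is an $\omega$-sum with amplitudes at least $c4^{-d}$, and $P_*f$ is an $\hat\omega_{b+1}$-sum. Apply Lemma 3(a), whose constants do not depend on the amplitudes, with $W=\sqrt{b+1}$ and $R=1$. It gives $\varepsilon_{b+1}\le C8^d\eta$. As $d=o(b)$ and $\Lambda>2\lambda$,
$$\varepsilon_{b+1}\le e^{-4\lambda b}E_b\quad\text{for large }b.\tag{20}$$

Put $Z_b=E_b+e^{2\lambda'b}\varepsilon_b$. By (19) and (20), $Z_{b+1}\le Ce^{-2\lambda'b}Z_b$, and so $Z_b\le e^{-\lambda'b^2+O(b)}$. For $b^2\le t<(b+1)^2$, (18) now gives
$$|\hat\omega(t)-\omega|+|x-x_\omega|_t\le CZ_b\le e^{-\lambda't+O(\sqrt t)}.$$
Finally, $|x_c-x_\omega|_t=O(e^{-\lambda't})$. Since $\lambda'<\lambda$ was arbitrary, the term $O(\sqrt t)$ can be absorbed, and (b) follows. ∎

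Take $N=m=1$, $w=0$ and $\sigma=0$. Then (H2) and (7) hold automatically, and for the Padé loop (H1) is exactly the hypothesis of [1, Proposition 2]. Part (b) gives the ideal loop's exponent in place of the minimum of that exponent and the identifier's. As in the proof in [1], the prefactor depends on the initial conditions.

## V. Examples and Lower Bounds

**Corollary.** *Assume (H1) and (H2), and let $\sigma$ be as in (7).*

*(a) If $\sigma>0$ and $|w|\le\epsilon\le\varepsilon_0\sigma$, then $\limsup_{t\to\infty}t\,|e(t)-e_c(t)|\le C\epsilon$.*

*(b) Let $w$ be a centered stationary Gaussian process with continuous paths and integrable covariance, of any variance. Then $e-e_c\to0$ almost surely. For each fixed $\ell$, the quantity $t^{3/2}\sup_{[t-\ell,t]}|e-e_c|$ is bounded in probability as $t\to\infty$.*

*Proof.* In (a), $M(t)\le K(t)\le\epsilon t$ and $\bar w\le C$, so Proposition 2(a) applies.

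In (b), the supremum of $|w|$ over a unit interval has a Gaussian tail [16, Theorem 2.1.1]. Thus $w=O(\log t)$ almost surely. Let $R_w$ be the covariance, and put $\Gamma(t)=\sup_\nu|\int_0^tw(v)e^{-i\nu v}dv|$. Then
$$\Gamma(t)^2\le2\int_0^t\Big|\int_0^{t-v}w(v'+v)w(v')\,dv'\Big|\,dv.$$
The inner integral has mean at most $t|R_w(v)|$ in modulus. By the Gaussian fourth-moment formula, its variance is at most $2t\|R_w\|_{L^2}^2$. Hence $\mathbb E\,\Gamma(t)^2=O(t^{3/2})$.

By the Borel–Cantelli lemma, almost surely $\Gamma(t)\le t^{0.9}$ for all large $t$ of the form $n^4$. Between these times $\Gamma$ changes by $O(t^{3/4}\log t)$. So $K(t)=O(t^{0.9})$ almost surely, (7) holds, and Proposition 2(a) gives $e-e_c\to0$.

The real and imaginary parts of $\int_J w(v)e^{-i\omega_jv}dv$ have variance at most $\|R_w\|_{L^1}|J|$. By the Sudakov–Fernique inequality [16, Theorem 2.2.3], a centered Gaussian process with smaller increment variances has smaller expected supremum. Comparison with Brownian motion gives $\mathbb EM(t)=O(\sqrt t)$. Finally, $\mathbb E\bar w(t)=O(1)$ and $\sup_{[t-\ell,t]}\bar w\le e^{\mu\ell}\bar w(t)$. Proposition 2(a) completes the proof. ∎

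**Example.** Take the fish loop of [1] with $k_1,k_2,k_3>0$, constant $\zeta$, and scheduled gain $k(\nu)=k_0\nu^2$, where $k_0>2\zeta$. At $s=i\nu$ with $\nu>0$, every term inside the parentheses of (4) has negative imaginary part. At $s=iq_l$, the $l$th oscillator contributes $-ik_0/(2\zeta)$. Hence $|L_q(iq_l)|\ge k_0/(2\zeta)>1$, and (H2) holds for $N=\infty$ and every delay.

To check (H1) at $\tau=0$, multiply the loop gain by $g\in(0,1]$. For small $g$, the root at the origin moves to $-gk_2/k_3+o(g)$, and the other roots remain in the left half-plane. No root can reach the imaginary axis as $g$ grows, since $\operatorname{Im}L_\omega(i\nu)<0$ for $\nu>0$ and the characteristic polynomial is nonzero at $0$. By Rouché's theorem, stability persists for small $\tau$. Thus Proposition 2 applies to every sum of sinusoids, with no bound on their number, for all delays below a positive value depending on the loop and $\omega$.

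It remains to show that the rates are sharp. By a *causal controller* we mean any rule that produces $y|_{[0,t]}$ as a measurable function of $r|_{[0,t]}$. Such a rule may know the plant and measure the stimulus directly.

**Proposition 3.** *Fix a causal controller.*

*(a) Let $w=0$ and assume (H1). The estimate $x-x_c=o(e^{-\lambda t})$ cannot hold for all initial conditions of the ideal loop. The same is true of $e-e_c$ if some zero of $\det\Delta_\omega$ with real part $-\lambda$ is not an eigenvalue of $A(\omega)$.*

*For (b) and (c), let $r=a\sin\omega t+w$ with $a>0$ fixed, and start the ideal loop from rest. Let $k\ne0$ and $\zeta$ be constant. Let $\omega_0$ be a stable one-frequency tuning with $H(i\omega_0)\ne0$. There is $c>0$ such that every neighborhood of $\omega_0$ has the following properties.*

*(b) For each $\epsilon>0$, it contains an $\omega$ for which some noise with $|w|\le\epsilon$ gives $\limsup_{t\to\infty}t\,|e-e_c|\ge c\epsilon$.*

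*(c) Let $w$ be the stationary Ornstein–Uhlenbeck process $dw=-w\,dt+d\mathcal B$, with $\mathcal B$ a standard Brownian motion, and let $\ell=4\pi/\omega_0$. For a set of $\omega$ of positive measure in the neighborhood, $t^{3/2}\sup_{[t-\ell,t]}|e-e_c|$ does not tend to zero in probability.*

*Proof.* (a) Take $s_0$ with $\operatorname{Re}s_0=-\lambda$ and $v\ne0$ with $\Delta_\omega(s_0)v=0$, choosing $v$ real if $s_0$ is real. Two ideal solutions can differ by $\operatorname{Re}(ve^{s_0t})$, which is not $o(e^{-\lambda t})$. If $s_0$ is not an eigenvalue of $A(\omega)$, then $Fv\ne0$, so the difference is visible in the error.

For (b) and (c), let $y^q$ be the output of the loop with constant tuning $q$, started from rest. Put $\Theta(q,\nu)=L_q(i\nu)/(1+L_q(i\nu))$. By (4), $\Theta'=\partial_q\Theta(\omega_0,\omega_0)$ is nonzero. For distinct $q,\nu$ near $\omega_0$ we therefore have
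$$\operatorname{Re}\frac{\Theta(q,\nu)-\Theta(\nu,\nu)}{(q-\nu)\Theta'}\ge\frac12.\tag{21}$$
Define
$$Y_{t,\nu}[h]=\frac{i\nu}{\pi}\int_{t-2\pi/\nu}^th(v)e^{-i\nu v}dv.$$
This functional sends $\operatorname{Im}(\beta e^{i\nu v})$ to $\beta$, and its modulus is at most $2\sup_{[t-\ell,t]}|h|$.

(b) Let $T_n=10^n$. Start at a large index $n_0$ with $\nu_{n_0}=\omega_0$ and $r=a\sin\omega_0t$ on $[0,T_{n_0}]$. Once $r$ is defined up to $T_n$, causality determines the number
$$u_n=\operatorname{Re}\big((Y_{T_n,\nu_n}[y]-a\Theta(\nu_n,\nu_n))/\Theta'\big).$$
Set $\nu_{n+1}=\nu_n\pm\epsilon/(2aT_n)$, taking the minus sign if $u_n\ge0$ and the plus sign otherwise. Put $r=a\sin\nu_{n+1}t$ on $(T_n,T_{n+1}]$.

Let $\omega=\lim\nu_n$. The difference $\omega-\nu_n$ has the chosen sign, and its modulus lies between $4\epsilon/(9aT_n)$ and $5\epsilon/(9aT_n)$. Hence $w=r-a\sin\omega t$ satisfies $|w|\le\epsilon$, and $\omega$ is as close to $\omega_0$ as we wish. By stability,
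$$Y_{T_n,\nu_n}[y_c]=a\Theta(\omega,\nu_n)+O(e^{-cT_n}).$$
The choice of sign and (21) give
$$|Y_{T_n,\nu_n}[y-y_c]|\ge\frac{2|\Theta'|\epsilon}{9T_n}-O(e^{-cT_n}),$$
which proves (b).

(c) Let $\mathbb P_\nu$ be the law of $r|_{[0,t]}$ when the frequency is $\nu$. Put $\nu'=\nu+\delta t^{-3/2}$ and $f(v)=a(\sin\nu'v-\sin\nu v)$. By Girsanov's formula, the relative entropy of the two laws is
$$\tfrac12\int_0^t(\dot f+f)^2dv\le C\delta^2\qquad(t\ge1).$$
By Pinsker's inequality, we can fix $\delta>0$ so that their total variation distance is at most $1/4$.

Under $\mathbb P_\nu$, the variable $Y_{t,\nu}[y^{\nu'}-y^\nu]$ is symmetric about its mean. That mean is $a(\Theta(\nu',\nu)-\Theta(\nu,\nu))+O(e^{-ct})$. By (21), for large $t$ the variable has modulus at least $4c_1t^{-3/2}$ with probability at least $1/2$, for some $c_1>0$. On this event, $y$ is at distance at least $c_1t^{-3/2}$ from $y^\nu$ or from $y^{\nu'}$ in the supremum norm on $[t-\ell,t]$. Writing
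$$p_t(\nu)=\mathbb P_\nu\Big(\sup_{[t-\ell,t]}|y-y^\nu|\ge c_1t^{-3/2}\Big),$$
we get $p_t(\nu)+p_t(\nu')\ge1/4$.

Integrating over a small interval $J$ around $\omega_0$ gives $\liminf_{t\to\infty}\int_Jp_t\ge|J|/8$. By bounded convergence, $p_t$ cannot tend to zero almost everywhere on $J$. ∎

Together with Proposition 2 and its corollary, this settles Problem 2.

## VI. Conclusion

Under (H1), (H2) and (7), a damped internal model tuned from the sensory error alone converges to its ideally tuned counterpart. This extends the theorem of [1] to an exact delay, sums of sines and noise. Knowing the plant or measuring the stimulus directly would not, in general, improve the exponent without noise or the orders $1/t$ and $t^{-3/2}$ in noise.

The identifier is considerably more complex than the three-state identifier of [1]. It stores growing windows of data and solves nonconvex fitting problems. Its search may pass through unstable tunings, and we give no useful bound on the resulting transient. We do not propose it as a neural mechanism, and we have not fitted it to animal data. It remains open whether a finite-dimensional identifier can attain the same rates, and whether (H2) can be removed when the number of sinusoids is unknown.
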